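\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bT}{\bm{T}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\Yk}{\mathcal{Y}_n^k}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rank}{Rank}

\title{Mixed-Projection Conic Optimization:\\ Saddle-Point Reformulations of Optimal Size}
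\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bertsimas, Cory-Wright and Pauphilet rewrite a convex problem over $n\times m$ matrices of rank at most $k$ as a saddle-point problem over projection matrices. They assume strong duality and a Frobenius or spectral regularizer, and they solve the reformulation to accuracy $\eps$ with $O(\eps^{-n^2})$ cuts. We prove a saddle-point theorem that needs no duality assumption and holds for every regularizer that sums a convex function of the squared singular values. For bounded multipliers, we then determine how many of its terms are needed. If $k\le n/2$ and $r$ is the largest singular value that the regularizer charges at most $\eps/k$, the answer is $\Theta((r/\eps)^{k(n-k)})$, in the worst case over $m$. The exponent of $1/\eps$ is thus $k(n-k)/2$ for the Frobenius regularizer and $k(n-k)$ for the spectral one. For the Schatten-$p$ regularizer with $p>1$ it is $k(n-k)\max\{1/2,1-1/p\}$. Outer approximation attains these counts without any smoothness of the objective. The lower bounds hold for every randomized method that learns about the objective by solving convex subproblems.
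\end{abstract}

\section{Introduction}
A rank constraint is the usual way to ask for a simple model in matrix completion, distance geometry and control. It is also hard to handle exactly, and most methods for low-rank problems come without a certificate of optimality. \citet{bcp22}, hereafter BCP, obtain such certificates by encoding the column space of the decision matrix in an orthogonal projection matrix $\Y$. Their central result (Theorem 3 in the arXiv version, whose numbering we use) expresses the cost of $\Y$ as a maximum of affine functions of $\Y$. Each of these functions is a valid cut. Their Theorem 4 states that, under a Lipschitz hypothesis with constant $L$, outer approximation reaches accuracy $\eps$ after $(Lk/\eps+1)^{n^2}$ cuts.

This reformulation covers two regularizers, assumes strong duality, and has infinitely many terms. Its worth as a basis for algorithms depends on how many of those terms are needed. In this paper, we extend it to a wide class of regularizers, remove the duality assumption, and find the number of terms. That number is governed by the dimension of the set of projection matrices and by the growth of the regularizer near zero. In particular, the two regularizers of BCP behave differently: the worst-case count for the spectral regularizer grows as the square of the count for the Frobenius regularizer.

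\subsection{Scope of the Results}
We study the problem
\begin{equation}\label{prob}
v^\star:=\min_{\X\in\R^{n\times m}}\ g(\X)+\Omega(\X)+\lambda\cdot\Rank(\X)\quad\text{s.t.}\quad\Rank(\X)\le k,
\end{equation}
where $g$ is proper, closed and convex, $\Omega$ is a regularizer, $\lambda\ge0$, $n\ge2$ and $1\le k\le\min(n,m)$. Let $\Yk$ be the set of $n\times n$ orthogonal projection matrices of rank at most $k$. As BCP observe,
\begin{equation}\label{outer}
v^\star=\min_{\Y\in\Yk}f(\Y)+\lambda\tr(\Y),\qquad f(\Y):=\min_{\X=\Y\X}\ g(\X)+\Omega(\X).
\end{equation}
The dimension of $\Yk$ is
\[
d:=\max_{0\le j\le k}j(n-j),
\]
which equals $k(n-k)$ if $k\le n/2$ and never exceeds $n^2/4$.

\paragraph{Notation:} The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_\sigma$ and $\|\cdot\|_*$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $[q]=\{1,\dots,q\}$. The \emph{slope} of an affine function $\Y\mapsto c+\ip{\bH}{\Y}$ is the symmetric matrix $\bH$. We write
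\[
h(\al):=\inf_{\X}\ g(\X)-\ip{\al}{\X}.
\]
We call $g$ \emph{$G$-Lipschitz} if $|g(\X)-g(\X')|\le G\|\X-\X'\|_*$ for all $\X,\X'$. In that case $h(\al)=-\infty$ whenever $\|\al\|_\sigma>G$.

\subsubsection{Low-Rank Conic Optimization}
The model of BCP takes $g(\X)=\ip{\bm C}{\X}$ on $\{\X\in\mathcal K:\bm A\X=\bm B\}$ and $g=+\infty$ elsewhere, for a closed convex cone $\mathcal K$. Suppose $\mathcal K$ is the semidefinite cone and $k<n$. Then $\X=\Y\X$ confines $\X$ to the boundary of $\mathcal K$, so no subproblem in \eqref{outer} is strictly feasible. This is one reason to do without a duality assumption.

\subsubsection{Matrix Completion}
Given observations $A_{i,j}$ for $(i,j)\in\mathcal E$, one takes $g(\X)=\frac12\sum_{\mathcal E}(X_{i,j}-A_{i,j})^2$ or, for robustness, $g(\X)=\sum_{\mathcal E}|X_{i,j}-A_{i,j}|$. The second loss is $\sqrt{|\mathcal E|}$-Lipschitz but not differentiable. Our upper bounds apply to both.

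\subsection{Background and Literature Review}
We draw on work in three areas: formulations of rank constraints, the convergence of cutting-plane methods, and oracle lower bounds.

\subsubsection{Formulations of Low-Rank Problems}
\paragraph{Relaxations:} \citet{bcp23} extend the mixed-projection approach to traces of matrix convex functions of a symmetric matrix, a class that excludes powers above two. \citet{ktr22} and \citet{lx23} describe convex hulls of low-rank spectral sets, and \citet{cp26} derive lifted relaxations for quadratic objectives. These papers concern the strength of a single convex relaxation.

\paragraph{Exact methods:} \citet{bclp23} design a finitely convergent branch-and-bound scheme for matrix completion. \citet{blm26} apply the outer approximation of BCP to assignment problems. To our knowledge, the exponent $n^2$ of BCP has not been improved, and no matching lower bound has been given.

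\paragraph{Regularizers:} We write $\Omega$ as a supremum of quadratic forms. This device is closely related to the variational Gram functions of \citet{jfx17}. Keeping the forms uniformly positive definite is a variant of the smoothing of \citet{n05}.

\subsubsection{Convergence of Cutting-Plane Methods}
The usual analysis of the method of \citet{k60} shows that the iterates are separated, which gives $O(\eps^{-D})$ iterations in dimension $D$ \citep{mb09}. BCP use it with $D=n^2$. For multistage problems, \citet{zs22} prove an upper bound with exponent $D$, and lower bounds with exponents $D$ in general and $D/2-1$ under convexity. \citet{p26} halves the exponent for difference-of-convex problems by using curvature bounds.

That the exponent can be halved without smoothness is classical for convex bodies \citep{d74,bi75}, including for adaptive schemes \citep{k99}. The idea is to count pairs made of a point and a normal vector, as in the parametrization of \citet{m62}. We carry this idea over to $\Yk$, using the nets of \citet{s82}.

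\subsubsection{Oracle Lower Bounds}
Hiding a minimizer among many candidates is a standard way to bound oracle complexity \citep{ny83}; see \citet{bjkm23} for mixed-integer convex problems. In our setting the objective must be convex in $\X$, and one query may minimize it over any convex set. The new ingredient is a family of low-rank matrices that stays hidden from such queries.

\subsection{Contributions and Structure}
The paper makes three contributions, summarized in Table~\ref{tab}. First, we strengthen the saddle-point theorem of BCP. Theorem~\ref{thm:saddle} drops the duality assumption and enlarges the class of regularizers, and Theorem~\ref{thm:finite} makes the reformulation finite, with a size that does not depend on $m$. Second, Theorem~\ref{thm:oa} replaces the iteration bound $(Lk/\eps+1)^{n^2}$ by $5(6+30\sqrt{Lk/\eps})^d$. Third, Theorem~\ref{thm:lower} shows that the resulting exponents are optimal for every regularizer in our class.

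\begin{table}[h]
\centering
\caption{Exponent of $1/\eps$ in the number of cuts, for $k\le n/2$ and in the worst case over $m$.}\label{tab}
\begin{tabular}{lcc}\toprule
Regularizer & BCP (upper bound) & This paper (upper and lower bound)\\\midrule
Frobenius & $n^2$ & $k(n-k)/2$\\
Schatten-$p$, $1<p<2$ & not covered & $k(n-k)/2$\\
Schatten-$p$, $2<p<\infty$ & not covered & $k(n-k)(1-1/p)$\\
Spectral & $n^2$, if tight bounded cuts exist & $k(n-k)$\\\bottomrule
\end{tabular}
\end{table}

In Section~\ref{sec:geom}, we bound the number of cuts that can make progress on $\Yk$. In Section~\ref{sec:saddle}, we derive the exact and the finite reformulations. In Section~\ref{sec:oa}, we analyze outer approximation. In Section~\ref{sec:lower}, we give the lower bounds, whose constructions are in Appendix~\ref{app}.

\section{From Ambient Dimension to Half the Intrinsic Dimension}\label{sec:geom}
This section proves the counting lemma behind all our upper bounds. It saves on the exponent $n^2$ twice: $\Yk$ has dimension only $d$, and the tightness of each cut at its own point halves that exponent.

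\subsection{Coordinates for Projection Matrices}
Fix $1\le j<n$. For $\Z\in\R^{(n-j)\times j}$, let $\bP(\Z)$ be the orthogonal projection onto the range of $\binom{\I_j}{\Z}$, and put
\[
\bJ=\begin{pmatrix}\I_j&\bm0\\\bm0&-\I_{n-j}\end{pmatrix},\qquad
\bS(\Z)=\begin{pmatrix}\bm0&-\Z^\top\\\Z&\bm0\end{pmatrix},\qquad
\bR(\Z)=(\I+\bS(\Z))^{-1}.
\]
We use two standard consequences of the CS decomposition \citep[Chapter VII]{b97}. First, any orthogonal projection at spectral distance less than $1$ from $\bP(\bm0)$ has the form $\bP(\Z)$, and
\begin{equation}\label{eq:angle}
\|\bP(\Z)-\bP(\bm0)\|_\sigma=\|\Z\|_\sigma\big/\sqrt{1+\|\Z\|_\sigma^2}.
\end{equation}
Second, every orthogonal projection of rank $j$ equals $e^{\bS(\bm B)}\bP(\bm0)e^{-\bS(\bm B)}$ for some $\bm B$ with $\|\bm B\|_\sigma\le\pi/2$.

\begin{lemma}\label{lem:chart}
Let $\bR=\bR(\Z)$ and $\bm\Delta=\bS(\Z'-\Z)$. Then:
\begin{enumerate}
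\item[(a)] $\|\bR\|_\sigma\le1$ and $\|\bP(\Z')-\bP(\Z)+\bJ\bR\bm\Delta\bR\|_*\le2\|\Z'-\Z\|_F^2$.
\item[(b)] If $\|\Z\|_\sigma,\|\Z'\|_\sigma\le1$, then $\|\bP(\Z')-\bP(\Z)\|_F\ge\|\Z'-\Z\|_F/\sqrt2$.
\item[(c)] The orthogonal projections of rank $j$ are covered by at most $6^{j(n-j)}$ sets of the form $\{\bm Q\bP(\Z)\bm Q^\top:\|\Z\|_\sigma\le1\}$ with $\bm Q$ orthogonal.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\bS=\bS(\Z)$. The first $j$ columns of $\I+\bS$ span the range of $\bP(\Z)$ and the others span its kernel. Since $\bS\bJ=-\bJ\bS$,
\[
2\bP(\Z)-\I=(\I+\bS)\bJ\bR=\bJ(\I-\bS)\bR=2\bJ\bR-\bJ.
\]
With $\bR'=\bR(\Z')$, the resolvent identity gives
\[
\bP(\Z')-\bP(\Z)=-\bJ\bR'\bm\Delta\bR=-\bJ\bR\bm\Delta\bR+\bJ\bR'\bm\Delta\bR\bm\Delta\bR.
\]
As $\bS$ is skew-symmetric, the singular values of $\bR$ lie in $[(1+\|\Z\|_\sigma^2)^{-1/2},1]$, and likewise for $\bR'$. Also $\|\bm\Delta\|_F^2=2\|\Z'-\Z\|_F^2$. The last term above therefore has nuclear norm at most $\|\bm\Delta\|_F^2$, which is (a). In case (b), the middle expression has Frobenius norm at least $\|\bm\Delta\|_F/2$.

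For (c), we have $e^{\bS(\bm B)}\bP(\bm0)e^{-\bS(\bm B)}=(\I+e^{2\bS(\bm B)}\bJ)/2$. This is a $1$-Lipschitz function of $\bm B$ in the spectral norm, because the exponential is $1$-Lipschitz on skew-symmetric matrices. By comparison of volumes, the ball $\|\bm B\|_\sigma\le\pi/2$ has a $1/\sqrt2$-net with at most $(1+\pi\sqrt2)^{j(n-j)}\le6^{j(n-j)}$ points. Its image is a $1/\sqrt2$-net of the projections of rank $j$, and \eqref{eq:angle} completes the proof.
\end{proof}

\subsection{Counting Cuts That Make Progress}
\begin{lemma}\label{lem:count}
Let $L,\delta>0$ and $\Y_1,\dots,\Y_N\in\Yk$. Let $\ell_1,\dots,\ell_N$ be affine functions whose slopes satisfy $\|\bH_t\|_\sigma\le L$. Suppose that
\[
\ell_s(\Y_s)\ge\ell_t(\Y_s)\quad\text{and}\quad\ell_t(\Y_t)>\ell_s(\Y_t)+\delta\qquad\text{for all }s<t.
\]
Then $N\le\frac{12}5\big(6+30\sqrt{Lk/\delta}\big)^d$.
\end{lemma}
\begin{proof}
Adding the two hypotheses gives
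\begin{equation}\label{eq:mono}
\ip{\bH_s-\bH_t}{\Y_s-\Y_t}>\delta\qquad\text{for all }s\ne t.
\end{equation}
In particular, each of the ranks $0$ and $n$ occurs at most once. Fix another rank $j\le k$, and consider the indices whose points lie in one of the sets of Lemma~\ref{lem:chart}(c). After an orthogonal change of basis, $\Y_s=\bP(\Z_s)$ with $\|\Z_s\|_\sigma\le1$. Define $\bm D_s\in\R^{(n-j)\times j}$ by
\[
\ip{\bm D_s}{\Z}=-\ip{\bH_s}{\bJ\bR(\Z_s)\bS(\Z)\bR(\Z_s)}\qquad\text{for all }\Z.
\]
Since $\|\bS(\Z)\|_*=2\|\Z\|_*$, we have $\|\bm D_s\|_\sigma\le2L$. By Lemma~\ref{lem:chart}(a),
\[
|\ip{\bH_s}{\Y_t-\Y_s}-\ip{\bm D_s}{\Z_t-\Z_s}|\le2L\|\Z_t-\Z_s\|_F^2.
\]
Put $\bm\Xi_s=\Z_s+\bm D_s/(8L)$. Using the last estimate for $(s,t)$ and for $(t,s)$ in \eqref{eq:mono}, and completing the square, we get
\[
\delta<\ip{\bm D_s-\bm D_t}{\Z_s-\Z_t}+4L\|\Z_s-\Z_t\|_F^2\le4L\|\bm\Xi_s-\bm\Xi_t\|_F^2.
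\]
So the $\bm\Xi_s$ are $\sqrt{\delta/(4L)}$-separated in the Frobenius norm. They satisfy $\|\bm\Xi_s\|_\sigma\le\frac54$, hence $\|\bm\Xi_s\|_F\le\frac54\sqrt k$. By comparison of volumes, there are at most $(1+5\sqrt{Lk/\delta})^{j(n-j)}$ of them.

Each rank $j$ therefore occurs at most $b^{j(n-j)}$ times, where $b=6+30\sqrt{Lk/\delta}$. Each value of $j(n-j)$ comes from at most two ranks, so $N\le2\sum_{i=0}^db^i\le\frac{12}5b^d$.
\end{proof}

\section{Regularization and a Finite Saddle-Point Reformulation}\label{sec:saddle}
Lemma~\ref{lem:count} needs cuts that are tight and have bounded slopes. In this section, we write $f$ as a supremum of affine functions, and then show that cuts of bounded slope lose little.

\subsection{A Weaker Regularization Assumption}
\begin{assumption}\label{as:reg}
The regularizer is $\Omega(\X)=\sum_i\varphi(\sigma_i(\X)^2)$. Here $\varphi:[0,\infty)\to[0,+\infty]$ is closed and convex, satisfies $\varphi(0)=0$, is finite at some $t>0$, and is not identically zero.
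\end{assumption}
Such a $\varphi$ is nondecreasing. Hence $s\mapsto\varphi(s^2)$ is convex, and $\Omega$ is closed and convex \citep{l95}. The main examples are:
\begin{itemize}
\item the Frobenius regularizer $\frac1{2\gamma}\|\X\|_F^2$, with $\varphi(t)=t/(2\gamma)$;
\item the spectral regularizer, which imposes $\|\X\|_\sigma\le M$, with $\varphi$ the indicator function of $[0,M^2]$;
\item the Schatten-$p$ regularizer $\frac1{p\gamma}\sum_i\sigma_i(\X)^p$ for $p\ge2$, with $\varphi(t)=t^{p/2}/(p\gamma)$.
\end{itemize}
Sums of these also qualify. For an accuracy $\eps>0$, define the \emph{radius}
\[
r:=\sup\{s\ge0:\varphi(s^2)\le\eps/k\}\in(0,\infty).
\]
In the three examples, $r$ equals $\sqrt{2\gamma\eps/k}$, $M$ and $(p\gamma\eps/k)^{1/p}$.

The conjugate $\varphi^\star(w)=\sup_{t\ge0}\{wt-\varphi(t)\}$ is nonnegative and nondecreasing, with $\varphi^\star(0)=0$. Since $\varphi(t)/t$ is nondecreasing, $\varphi(t)\ge\eps t/(kr^2)$ for $t>r^2$. This gives the first inequality below. It implies $\varphi^\star(\eps/(kr^2))\le\eps/k$, and convexity then gives the second:
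\begin{equation}\label{eq:growth}
\varphi(t)\ge\frac\eps k\Big(\frac t{r^2}-1\Big)\quad(t\ge0),\qquad\quad
\varphi^\star(w)\le r^2w\quad\Big(0\le w\le\frac\eps{kr^2}\Big).
\end{equation}
For an $m\times m$ matrix $\W\succ\bm0$, let
\[
\Phi(\W):=\sum_{i=1}^k\varphi^\star(\lambda_i(\W)).
\]
This is a symmetric closed convex function of the eigenvalues, so it is convex and lower semicontinuous in $\W$. Only $k$ eigenvalues are charged, which will keep $m$ out of our bounds.

\begin{lemma}\label{lem:conj}
Under Assumption~\ref{as:reg}, for all $\Y\in\Yk$ and $\al\in\R^{n\times m}$,
\[
\min_{\X=\Y\X}\ \ip\al\X+\Omega(\X)=\sup_{\W\succ\bm0}\ -\Phi(\W)-\tfrac14\ip{\al\W^{-1}\al^\top}{\Y}.
\]
\end{lemma}
\begin{proof}
Let $\X=\Y\X$, so that $\Rank(\X)\le k$. The trace inequality of von Neumann and the Fenchel--Young inequality give
\[
\ip\W{\X^\top\X}\le\sum_{i=1}^k\lambda_i(\W)\sigma_i(\X)^2\le\Phi(\W)+\Omega(\X).
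\]
Moreover, $\ip\al\X+\ip\W{\X^\top\X}=\ip{\Y\al}\X+\|\X\W^{1/2}\|_F^2\ge-\frac14\|\Y\al\W^{-1/2}\|_F^2$. Together these show that the left side is at least the right side.

Conversely, take a singular value decomposition $\Y\al=\sum_{i=1}^ja_i\bm u_i\bm v_i^\top$ with $a_i>0$ and $j\le k$. By \eqref{eq:growth}, the function $a_i\sqrt t-\varphi(t)$ has a maximizer $t_i$. It is positive, because $\varphi(t)=O(t)$ near zero. By optimality, $w_i:=a_i/(2\sqrt{t_i})$ lies in $\partial\varphi(t_i)$, and so
\[
\varphi^\star(w_i)+\frac{a_i^2}{4w_i}=a_i\sqrt{t_i}-\varphi(t_i).
\]
The matrix $\X=-\sum_i\sqrt{t_i}\bm u_i\bm v_i^\top$ is feasible on the left, with value $\sum_i(\varphi(t_i)-a_i\sqrt{t_i})$. For small $\tau>0$, the matrix $\W=\sum_iw_i\bm v_i\bm v_i^\top+\tau(\I-\sum_i\bm v_i\bm v_i^\top)$ gives the same value on the right, less $(k-j)\varphi^\star(\tau)$. By \eqref{eq:growth}, this difference vanishes as $\tau\to0$.
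\end{proof}

\subsection{A Saddle-Point Reformulation Without a Duality Assumption}
Our cuts are the following affine functions of $\Y$:
\begin{equation}\label{eq:cut}
\ell_{\al,\W}(\Y):=h(\al)-\Phi(\W)-\tfrac14\ip{\al\W^{-1}\al^\top}\Y.
\end{equation}
For fixed $\Y\succeq\bm0$ this expression is jointly concave in $(\al,\W)$, so finding the best cut is a convex problem.

\begin{theorem}\label{thm:saddle}
Under Assumption~\ref{as:reg}, for every proper closed convex $g$ and every $\Y\in\Yk$,
\begin{equation}\label{eq:saddle}
f(\Y)=\sup_{\al\in\R^{n\times m},\ \W\succ\bm0}\ell_{\al,\W}(\Y)\ \in(-\infty,+\infty].
\end{equation}
\end{theorem}
\begin{proof}
Let $\psi$ equal $\Omega$ on $\{\X:\X=\Y\X\}$ and $+\infty$ elsewhere. It is proper, closed and convex, and by \eqref{eq:growth} its conjugate $\psi^\star$ is finite everywhere. The relative interiors of the domains of $g^\star$ and $\psi^\star(-\,\cdot)$ therefore meet. Under this condition, Fenchel's duality theorem \citep[Theorem 31.1]{r70} gives
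\[
\min_\X\ g(\X)+\psi(\X)=\sup_{\al}\ h(\al)-\psi^\star(-\al),
\]
with the minimum attained. The value exceeds $-\infty$ because $h$ is finite somewhere. Finally, $-\psi^\star(-\al)$ is the left side in Lemma~\ref{lem:conj}.
\end{proof}

\begin{remark}
For the Frobenius regularizer the best choice is $\W=\I/(2\gamma)$, and \eqref{eq:cut} is the cut of BCP. For the spectral regularizer, their cuts are
\[
h(\al)-\tfrac M2\ip{\bm V_{11}}\Y-\tfrac M2\tr(\bm V_{22}),\qquad
\begin{pmatrix}\bm V_{11}&\al\\\al^\top&\bm V_{22}\end{pmatrix}\succeq\bm0,
\]
and it can happen that none of them is tight. Take $n=m=2$, $k=1$, $g(\X)=-\tr(\X)$ and $\Y=\bm u\bm u^\top$, so that $f(\Y)=-M$. A finite cut needs $\al=-\I$, hence $\bm V_{22}\succ\bm0$ and $\bm V_{11}\succeq\bm V_{22}^{-1}$. Since $\bm u^\top\bm V_{22}^{-1}\bm u+\tr(\bm V_{22})>2$, its value at $\Y$ is below $-M$. The cut \eqref{eq:cut} with $\W=\I/(2M)$ is tight at every $\Y$ of rank one.
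\end{remark}

\subsection{A Finite Reformulation}
To count terms, we need a scale $G>0$ for the multipliers.
\begin{assumption}\label{as:bound}
For each $\Y\in\Yk$, the supremum in \eqref{eq:saddle} is unchanged by the restriction $\|\al\|_\sigma\le G$.
\end{assumption}
BCP bound the optimal multipliers in the same norm in their Lemma 3 and Theorem 5. The assumption holds if $g$ is $G$-Lipschitz. It also holds for least-squares matrix completion with $G^2=\sum_{\mathcal E}A_{i,j}^2$, since the optimal multiplier $\al=\nabla g(\X^\star)$ satisfies $\|\al\|_F^2=2g(\X^\star)\le2g(\bm0)$. Remark~\ref{rem:hard} treats the case where it fails. Set
\[
\kappa:=\frac{kGr}\eps,\qquad\mu:=\frac\eps{2kr^2},\qquad
f_\mu(\Y):=\sup_{\|\al\|_\sigma\le G,\ \W\succeq\mu\I}\ell_{\al,\W}(\Y).
\]

\begin{lemma}\label{lem:trunc}
Under Assumptions \ref{as:reg} and \ref{as:bound}, for every $\Y\in\Yk$ the supremum defining $f_\mu(\Y)$ is finite and attained, and
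\[
f(\Y)-\eps/2\le f_\mu(\Y)\le f(\Y).
\]
The slopes of the cuts defining $f_\mu$ have spectral norm at most $L:=G^2/(4\mu)$, and $\sqrt{Lk/(\eps/2)}=\kappa$.
\end{lemma}
\begin{proof}
Given $\W\succ\bm0$, raise all its eigenvalues below $\mu$ to $\mu$, and call the result $\W'$. Then $(\W')^{-1}\preceq\W^{-1}$. By \eqref{eq:growth},
\[
\Phi(\W')\le\Phi(\W)+k\varphi^\star(\mu)\le\Phi(\W)+\eps/2.
\]
Thus $\ell_{\al,\W'}\ge\ell_{\al,\W}-\eps/2$ on $\Yk$. The two inequalities follow from Theorem~\ref{thm:saddle} and Assumption~\ref{as:bound}.

The objective is upper semicontinuous, and $h$ is bounded above on the ball $\|\al\|_\sigma\le G$. If $t_0>0$ and $\varphi(t_0)<\infty$, then $\Phi(\W)\ge t_0\lambda_1(\W)-\varphi(t_0)$. So the superlevel sets are compact and the supremum is attained. Finally, $\frac14\|\al\W^{-1}\al^\top\|_\sigma\le G^2/(4\mu)$ and $2Lk/\eps=k^2G^2r^2/\eps^2$.
\end{proof}

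We can now state the main reformulation.
\begin{theorem}\label{thm:finite}
Under Assumptions \ref{as:reg} and \ref{as:bound}, there are $N\le3(6+30\kappa)^d$ pairs $(\al_t,\W_t)$ such that
\[
f(\Y)-\eps\le\max_{t\in[N]}\ell_{\al_t,\W_t}(\Y)\le f(\Y)\qquad\text{for all }\Y\in\Yk.
\]
\end{theorem}
\begin{proof}
Start with no cuts. While some $\Y_t\in\Yk$ satisfies $f_\mu(\Y_t)>\max_{s<t}\ell_s(\Y_t)+\eps/2$, add a cut $\ell_t$ that attains $f_\mu(\Y_t)$. For $s<t$ we have $\ell_s(\Y_s)=f_\mu(\Y_s)\ge\ell_t(\Y_s)$. Lemma~\ref{lem:count} thus applies with $\delta=\eps/2$ and the $L$ of Lemma~\ref{lem:trunc}, and the process stops within the stated number of steps. At that point, the maximum of the cuts is at least $f_\mu-\eps/2\ge f-\eps$ on $\Yk$.
\end{proof}

\section{A Cutting-Plane Method with the Optimal Exponent}\label{sec:oa}
Theorem~\ref{thm:finite} asserts that few cuts suffice. We now show that outer approximation finds a certificate within the same bound. Let $\mathcal O$ be a family of affine optimality cuts and $\mathcal F$ a possibly empty family of affine feasibility cuts. Write $f_{\mathcal O}$ and $f_{\mathcal F}$ for their pointwise suprema, with $f_\emptyset=-\infty$. Algorithm~\ref{alg} is the method of BCP, with the most violated cut added in each round, for the problem
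\begin{equation}\label{eq:abstract}
\min_{\Y\in\Yk}\ f_{\mathcal O}(\Y)+\lambda\tr(\Y)\quad\text{s.t.}\quad f_{\mathcal F}(\Y)\le0.
\end{equation}

\begin{algorithm}[h]
\caption{Outer approximation for Problem \eqref{eq:abstract} with tolerance $\delta$}\label{alg}
\begin{algorithmic}
\STATE $\mathcal O'\leftarrow\emptyset$, $\mathcal F'\leftarrow\emptyset$
\LOOP
\STATE If no $\Y\in\Yk$ satisfies $f_{\mathcal F'}(\Y)\le0$, report infeasibility and stop.
\STATE Among these matrices, let $\Y$ minimize $f_{\mathcal O'}(\Y)+\lambda\tr(\Y)$ (take any of them if $\mathcal O'=\emptyset$).
\IF{$f_{\mathcal F}(\Y)>\delta$}
\STATE Add to $\mathcal F'$ a cut that attains $f_{\mathcal F}(\Y)$.
\ELSIF{$f_{\mathcal O}(\Y)>f_{\mathcal O'}(\Y)+\delta$}
\STATE Add to $\mathcal O'$ a cut that attains $f_{\mathcal O}(\Y)$.
\ELSE
\RETURN $\Y$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:oa}
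(a) Suppose that all slopes have spectral norm at most $L$, and that the supremum over each nonempty family is attained at every point of $\Yk$. Then Algorithm~\ref{alg} stops within
\[
5\big(6+30\sqrt{Lk/\delta}\big)^d
\]
iterations, where $5$ can be replaced by $3$ if $\mathcal F=\emptyset$. It either correctly reports infeasibility, or returns a $\Y$ with $f_{\mathcal F}(\Y)\le\delta$ whose objective exceeds the optimal value of \eqref{eq:abstract} by at most $\delta$.

(b) Under Assumptions \ref{as:reg} and \ref{as:bound}, let $\mathcal O$ consist of the finite cuts defining $f_\mu$, let $\mathcal F=\emptyset$, and let $\delta=\eps/2$. Then Algorithm~\ref{alg} returns an $\eps$-optimal solution of \eqref{outer} within $3(6+30\kappa)^d$ iterations.
\end{theorem}
\begin{proof}
(a) Suppose $\ell_s$ and then $\ell_t$ are added from the same family, at the points $\Y_s$ and $\Y_t$. Then $\ell_s(\Y_s)\ge\ell_t(\Y_s)$, since $\ell_s$ attains the supremum at $\Y_s$. For optimality cuts, $\ell_t(\Y_t)>\ell_s(\Y_t)+\delta$ by the test in the algorithm. For feasibility cuts, the same inequality follows from $\ell_t(\Y_t)>\delta$ and $\ell_s(\Y_t)\le0$. By Lemma~\ref{lem:count}, each family contributes at most $\frac{12}5b^d$ iterations, where $b=6+30\sqrt{Lk/\delta}$. There is one final iteration, and $1\le b^d/5$, so the counts follow. The master problem is a relaxation of \eqref{eq:abstract}, which gives the remaining claims.

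(b) By (a) and Lemma~\ref{lem:trunc}, the count is as stated, and the output satisfies
\[
f(\Y)+\lambda\tr(\Y)\le f_\mu(\Y)+\lambda\tr(\Y)+\eps/2\le v^\star+\eps.\qedhere
\]
\end{proof}

\begin{remark}
Part (a) with $\delta=\eps$ improves on Theorem 4 of BCP. We read their Lipschitz hypothesis as a bound on the slopes of the cuts, which is how their Lemma 3 obtains it. They measure slopes in the Frobenius norm, so our condition is weaker. The exponent of $1/\eps$ falls from $n^2$ to $d/2$. For $n=30$ and $k=1$, it falls from $900$ to $14.5$.
\end{remark}

\begin{remark}\label{rem:hard}
Hard constraints can violate Assumption~\ref{as:bound}. The method of part (b) then solves a penalized problem, in the spirit of \citet{zs22}. Take any $\al_0$ with $h(\al_0)$ finite, such as $\al_0=\bm C$ in the conic model, and any $G>\|\al_0\|_\sigma$. Restricting $h$ to the ball of radius $G$ amounts to replacing $g$ by the $G$-Lipschitz minorant $\X\mapsto\min_{\X'}g(\X')+G\|\X-\X'\|_*$. Within $3(6+30\kappa)^d$ iterations, we obtain an $\X$ of rank at most $k$ and an $\X'$ in the domain of $g$ with
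\[
g(\X')+\Omega(\X)+\lambda\Rank(\X)+G\|\X-\X'\|_*\le v^\star+\eps.
\]
Now $g(\X')\ge h(\al_0)+\ip{\al_0}\X-\|\al_0\|_\sigma\|\X-\X'\|_*$, and $\ip{\al_0}\cdot+\Omega$ is bounded below. Hence $\|\X-\X'\|_*=O(1/G)$ as $G\to\infty$ whenever \eqref{prob} is feasible.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}
In this section, $\lambda=0$ and $k\le n/2$, so $d=k(n-k)$. We show that neither a better choice of multipliers nor a different use of convex subproblems can lower our exponents.

\subsection{Certificates and Subproblem Oracles}
The strongest bound that a multiplier $\al$ yields by weak duality is
\[
\ell_{\al}(\Y):=h(\al)+\inf_{\X=\Y\X}\{\ip\al\X+\Omega(\X)\}.
\]
It need not be affine, and it dominates every cut $\ell_{\al,\W}$. An \emph{$\eps$-certificate} is a finite set $\mathcal A$ of multipliers such that $\max_{\al\in\mathcal A}\ell_{\al}(\Y)\ge v^\star-\eps$ for all $\Y\in\Yk$. Theorems \ref{thm:finite} and \ref{thm:oa}(b) both produce one.

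A \emph{subproblem oracle} for a $G$-Lipschitz convex $g$ receives a proper closed convex function $\psi$ with $\psi(\X)/\|\X\|_F\to\infty$ as $\|\X\|_F\to\infty$. It returns a minimizer $\X$ of $g+\psi$, the value $g(\X)$, and a multiplier $\al\in\partial g(\X)\cap(-\partial\psi(\X))$. A method may compute freely between calls, but it must work however the oracle breaks ties.

One call can evaluate $f(\Y)$, return a subgradient of $g$ at a matrix of any rank, or solve the semidefinite relaxation of BCP at a node of a branch-and-bound tree. One call also yields the cut in Theorem~\ref{thm:oa}(b). To see this, let $\psi$ be the conjugate of the finite, even, convex function
\[
\chi(\al)=\min_{\W\succeq\mu\I}\ \Phi(\W)+\tfrac14\ip{\al\W^{-1}\al^\top}\Y.
\]
The returned $\al$ then maximizes $h-\chi$, and $h(\al)=g(\X)-\ip\al\X$.

\begin{definition}
Given $n,m,k,G$ and $\eps$, a regularizer $\Omega$ is \emph{$N$-hard} if both of the following hold.
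\begin{enumerate}
\item[(i)] For some $G$-Lipschitz convex $g$, every $\eps$-certificate has at least $N/2$ elements.
\item[(ii)] Consider any randomized method that, for every $G$-Lipschitz convex $g$, makes at most $T$ oracle calls and returns an $\eps$-optimal solution of \eqref{prob} with probability at least $1/2$. Then $T\ge(N-2)/4$.
\end{enumerate}
\end{definition}

Both properties follow if many low-rank matrices can be hidden from the multipliers.
\begin{lemma}\label{lem:hide}
Let $c\in\R$ and $Q\ge1$. Let $\X_i$, $i\in\mathcal I$, be finitely many matrices of rank at most $k$ in the domain of $\Omega$, and put $v_i(\al)=c+\ip\al{\X_i}+\Omega(\X_i)$. Suppose that each $\Y\in\Yk$ has a multiplier $\al_{\Y}$ with $\|\al_{\Y}\|_\sigma\le G$ such that:
\begin{enumerate}
\item[(A)] $c+\ip{\al_{\Y}}\X+\Omega(\X)\ge0$ whenever $\X=\Y\X$.
\item[(B)] $v_i(\al_{\Y})\le\eps$ for all $i$. Moreover, $v_i(\al_{\Y})\le-5\eps$ for all but at most $Q$ indices $i$, and for all $i$ if $\Y=\bm0$.
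\end{enumerate}
Then $\Omega$ is $(|\mathcal I|/Q)$-hard.
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the closed convex hull of the $\al_{\Y}$, and let $g(\X)=c+\max_{\al\in\mathcal D}\ip\al\X$. This function is $G$-Lipschitz, and $h$ equals $c$ on $\mathcal D$ and $-\infty$ elsewhere. By (A), $v^\star\ge0$.

Say that $\al$ \emph{detects} $i$ if $v_i(\al)>-2\eps$. By (B), the convex function $\sum_i\max\{v_i(\al)+5\eps,0\}$ is at most $6\eps Q$ at every $\al_{\Y}$, and hence on $\mathcal D$. Each detected index contributes more than $3\eps$ to this sum. So every $\al\in\mathcal D$ detects at most $2Q$ indices.

For (i), let $\bP_i$ project onto the range of $\X_i$. An $\eps$-certificate contains some $\al$ with $\ell_{\al}(\bP_i)\ge-\eps$. Then $\al\in\mathcal D$ and $v_i(\al)\ge\ell_{\al}(\bP_i)\ge-\eps$, so $\al$ detects $i$. As every index is detected, the certificate has at least $|\mathcal I|/(2Q)$ elements.

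For (ii), define
\[
\mathcal D_i=\{\al\in\mathcal D:v_i(\al)\le-2\eps\},\qquad g_i(\X)=c+\max_{\al\in\mathcal D_i}\ip\al\X.
\]
The set $\mathcal D_i$ contains $\al_{\bm0}$, so $g_i$ is finite, convex and $G$-Lipschitz, and $g_i\le g$. Evaluating at $\X_i$ shows that the optimal value for $g_i$ is at most $-2\eps$.

Fix an oracle for $g$, and consider one of its answers $(\X,g(\X),\al)$. Since $\al\in\partial g(\X)$, we have $\al\in\mathcal D$ and $g(\X)=c+\ip\al\X$. If $\al$ does not detect $i$, then $\al\in\mathcal D_i$, so $g_i(\X)=g(\X)$ and $\al\in\partial g_i(\X)$. The answer is then valid for $g_i$. Give $g_i$ an oracle that copies the oracle for $g$ in all such cases.

Now fix the random choices of the method and run it on $g$. Its $T$ answers detect at most $2QT$ indices. For every other $i$, the run on $g_i$ is the same, with the same output $\hat\X$. We may assume that $\hat\X=\Y\hat\X$ for some $\Y\in\Yk$, as otherwise $\hat\X$ is infeasible. For all but $Q$ indices we have $\al_{\Y}\in\mathcal D_i$. For these, (A) gives $g_i(\hat\X)+\Omega(\hat\X)\ge0$, so $\hat\X$ is not $\eps$-optimal for $g_i$. The method therefore succeeds on at most $(2T+1)Q$ of the functions $g_i$. Averaging over its random choices yields $(2T+1)Q\ge|\mathcal I|/2$.
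\end{proof}

\subsection{The Optimal Exponents}
We apply Lemma~\ref{lem:hide} to two families of matrices (the proofs are in Appendices \ref{app:a} and \ref{app:b}). The first family consists of scaled projection matrices, and shows that regularization cannot push the exponent below $d/2$. The second uses matrices that are too small for the regularizer to matter, with extra columns that encode their column spaces.

\begin{theorem}\label{thm:lower}
(a) Let $\Omega(\X)=\sum_i\omega(\sigma_i(\X))$, where $\omega$ is closed, convex and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Suppose that $Gs/2-\omega(s)$ is maximized at some $\rho>0$. If $m\ge n$, then $\Omega$ is $N$-hard for
\[
N=\Big(\tfrac1{32}\sqrt{kG\rho/\eps}\Big)^d.
\]
(b) Let $\Omega$ satisfy Assumption~\ref{as:reg}. If $m\ge n+d\kappa/k$, then $\Omega$ is $N$-hard for
\[
N=\Big(\frac\kappa{2200\,k}\Big)^d.
\]
\end{theorem}

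Part (b) matches Theorems \ref{thm:finite} and \ref{thm:oa}(b) for every regularizer in our class: when $\kappa\ge1$, the bases of the $d$th powers differ by a factor $O(k)$.

For the Frobenius regularizer, part (a) is sharper and applies to square matrices. Here $\rho=\gamma G/2$, and the cuts of BCP have slopes of spectral norm at most $L=\gamma G^2/2$. Thus
\[
N=(\kappa/64)^d=\big(\tfrac1{32}\sqrt{Lk/\eps}\big)^d.
\]
So Theorem~\ref{thm:oa}(a), and the Frobenius case of Theorem~\ref{thm:finite}, are optimal in all parameters up to an absolute constant in the base.

We also obtain the exponent for every Schatten regularizer with $p>1$ (the proof is in Appendix~\ref{app:c}).
\begin{corollary}\label{cor}
Let $\Omega(\X)=\frac1{p\gamma}\sum_i\sigma_i(\X)^p$ if $1<p<\infty$, and let $\Omega$ be the spectral regularizer if $p=\infty$. Fix $\Omega$, $G$, $n$ and $k\le n/2$. In the worst case over $m$ and over $G$-Lipschitz convex $g$, the number of oracle calls needed to solve \eqref{prob} to accuracy $\eps$ is
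\[
\Theta\Big(\eps^{-k(n-k)\max\{1/2,\ 1-1/p\}}\Big)\qquad\text{as }\eps\to0.
\]
\end{corollary}

\section{Conclusion}
The saddle-point reformulation of a low-rank problem holds with no duality assumption, for every regularizer that sums a convex function of the squared singular values. With bounded multipliers, on the order of $(r/\eps)^{k(n-k)}$ of its terms are necessary and sufficient, and outer approximation needs no more. This gives a precise reason to prefer Frobenius to spectral regularization when the model permits either.

Our bounds count cuts and convex subproblems. They do not bound the time spent on the non-convex master problems, and the lower bounds do not cover methods that exploit an algebraic formula for $g$. Two questions remain open: the exponent for $p>2$ when $m$ stays fixed as $\eps\to0$, and the factor $k$ between the bases in Theorems \ref{thm:finite} and \ref{thm:lower}(b).

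\appendix
\section{Omitted Proofs}\label{app}
We use the coordinates of Section~\ref{sec:geom} with $j=k$. If $\Y\in\Yk$ and $\bP$ is an orthogonal projection of rank $k$, then
\begin{equation}\label{eq:dist}
\ip{\I-\Y}\bP=k-\ip\Y\bP\ge\tfrac12\|\Y-\bP\|_F^2.
\end{equation}
The property of being $N$-hard is trivial for $N\le1$, and it is preserved when $N$ decreases.

\subsection{Proof of Theorem \ref{thm:lower}(a)}\label{app:a}
We may assume that $kG\rho/\eps\ge32^2$. We take $m=n$; for larger $m$, pad every $\X_i$ and $\al_{\Y}$ with zero columns.

\emph{The hidden matrices.} Put $\eta=\sqrt{20\eps/(G\rho)}$, so that $\eta\le\sqrt k$. Let $\mathcal B_\sigma$ and $\mathcal B_F$ be the spectral and Frobenius unit balls of $\R^{(n-k)\times k}$. Choose a maximal family $(\Z_i)_{i\in\mathcal I}$ in $\mathcal B_\sigma$ with pairwise Frobenius distances at least $2\sqrt2\eta$. By maximality, the Frobenius balls of that radius around the $\Z_i$ cover $\mathcal B_\sigma$.

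Let $\bm\Gamma$ be a standard Gaussian $(n-k)\times k$ matrix. Its direction $\bm\Theta=\bm\Gamma/\|\bm\Gamma\|_F$ is uniform on the unit sphere and independent of $\|\bm\Gamma\|_F$. We have $\mathbb E\|\bm\Gamma\|_\sigma\le\sqrt k+\sqrt{n-k}\le2\sqrt{n-k}$ \citep[Section 7.3]{v18}. Also $\mathbb E\|\bm\Gamma\|_F\ge d^{-1/2}\,\mathbb E\sum_{a,b}|\Gamma_{a,b}|=\sqrt{2d/\pi}$. Hence $\mathbb E\|\bm\Theta\|_\sigma\le\sqrt{2\pi/k}$. Polar coordinates and Jensen's inequality give
\[
\frac{\mathrm{vol}(\mathcal B_\sigma)}{\mathrm{vol}(\mathcal B_F)}=\mathbb E\|\bm\Theta\|_\sigma^{-d}\ge\Big(\frac k{2\pi}\Big)^{d/2},
\qquad\text{so}\qquad
|\mathcal I|\ge\Big(\frac{\sqrt k}{4\sqrt\pi\,\eta}\Big)^d\ge\Big(\tfrac1{32}\sqrt{kG\rho/\eps}\Big)^d.
\]
By Lemma~\ref{lem:chart}(b), the projections $\bP_i=\bP(\Z_i)$ have pairwise Frobenius distances at least $2\eta$. Set $\X_i=\rho\bP_i$.

\emph{The multipliers.} Set $\al_{\Y}=-\frac G2(2\I-\Y)$ and $c=k(G\rho/2-\omega(\rho))$. Then $\|\al_{\Y}\|_\sigma\le G$ and $\Y\al_{\Y}=-\frac G2\Y$. For $\X=\Y\X$ it follows that
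\[
\ip{\al_{\Y}}\X+\Omega(\X)\ge\sum_{j=1}^k\Big(\omega(\sigma_j(\X))-\frac G2\sigma_j(\X)\Big)\ge-c,
\]
which is (A). Next, by \eqref{eq:dist},
\[
v_i(\al_{\Y})=c-\frac{G\rho}2\big(k+\ip{\I-\Y}{\bP_i}\big)+k\omega(\rho)
=-\frac{G\rho}2\ip{\I-\Y}{\bP_i}\le-\frac{G\rho}4\|\Y-\bP_i\|_F^2.
\]
This is never positive, and it is at most $-5\eps$ unless $\|\Y-\bP_i\|_F<\eta$. That exception holds for at most one index. It holds for none when $\Y=\bm0$, since $\|\bP_i\|_F=\sqrt k\ge\eta$. So (B) holds with $Q=1$, and Lemma~\ref{lem:hide} applies.\qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}\label{app:b}
We may assume that $Gr/\eps=\kappa/k\ge2200$. Put
\[
q=\Big\lfloor\frac{Gr}{84\eps}\Big\rfloor\ge\frac{Gr}{88\eps},\qquad s=\frac1{q\sqrt d},\qquad c=0.
\]
We use $n+dq\le m$ columns and leave any others zero. They form a first block of $n$ columns and a second block indexed by the triples $(a,b,j)\in[n-k]\times[k]\times[q]$.

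\emph{The hidden matrices.} Let $\mathcal I=[q]^{(n-k)\times k}$, so that $|\mathcal I|=q^d$. For $\bT\in\mathcal I$ we have $\|s\bT\|_\sigma\le\|s\bT\|_F\le1$. Define $\bm E_{\bT}\in\R^{k\times dq}$ as follows: row $b$ has the entry $(n-k)^{-1/2}$ in the columns $(a,b,T_{a,b})$ for $a\in[n-k]$, and zeros elsewhere. Its rows are orthonormal. Set
\[
\bm U_{\bT}=\binom{\I_k}{s\bT},\qquad
\X_{\bT}=\frac r2\big[\,\bP(s\bT),\ \ \bm U_{\bT}\bm E_{\bT}\,\big].
\]
Both blocks have the range of $\bm U_{\bT}$, so $\X_{\bT}$ has rank $k$. Also $\|\X_{\bT}\|_\sigma^2\le\frac{r^2}4(1+2)<r^2$, and therefore $\Omega(\X_{\bT})\le\eps$.

It now suffices to construct multipliers with $\|\al_{\Y}\|_\sigma\le G$ and the following three properties:
\begin{enumerate}
\item[(1)] $\Y\al_{\Y}=\bm0$.
\item[(2)] $\ip{\al_{\Y}}{\X_{\bT}}\le0$ for all $\bT$.
\item[(3)] $\ip{\al_{\Y}}{\X_{\bT}}\le-6\eps$ for all but at most $25^d$ indices $\bT$, and for all $\bT$ if $\Y=\bm0$.
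\end{enumerate}
Indeed, (1) gives (A) because $\Omega\ge0$, while (2) and (3) give (B) with $Q=25^d$. Lemma~\ref{lem:hide} then yields the theorem, since $|\mathcal I|/Q=(q/25)^d\ge(\kappa/(2200k))^d$.

\emph{Case 1: $\|\Y-\bP(\bm0)\|_\sigma>2/\sqrt5$.} This includes $\Y=\bm0$. Set $\al_{\Y}=-G\,[\,\I-\Y,\ \bm0\,]$, which has spectral norm at most $G$ and satisfies (1). By \eqref{eq:angle},
\[
\|\Y-\bP(s\bT)\|_\sigma\ge2/\sqrt5-1/\sqrt2>1/6.
\]
So \eqref{eq:dist} gives $\ip{\al_{\Y}}{\X_{\bT}}\le-Gr/144\le-6\eps$ for every $\bT$.

\emph{Case 2: $\|\Y-\bP(\bm0)\|_\sigma\le2/\sqrt5$.} By \eqref{eq:angle}, $\Y=\bP(\Z)$ with $\|\Z\|_\sigma\le2$. Write $y_{a,b}=Z_{a,b}/s$, and let
\[
\beta(x)=\frac{\log(1+|x|)}x\quad(x\ne0),\qquad\beta(0)=0.
\]
On $(0,\infty)$ the function $\beta$ is decreasing and at most $1$. Hence, for every real $y$,
\[
\sum_{j\in\mathbb Z}\beta(j-y)^2\le2\Big(1+\int_0^\infty\frac{\log^2(1+x)}{x^2}\,dx\Big)=2\Big(1+\frac{\pi^2}3\Big)<9.
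\]
Define $\bm F\in\R^{(n-k)\times dq}$ as follows: row $a$ has the entry $k^{-1/2}\beta(j-y_{a,b})$ in column $(a,b,j)$ for all $b$ and $j$, and zeros elsewhere. The rows have disjoint supports and Euclidean norms below $3$, so $\|\bm F\|_\sigma\le3$. Set
\[
\bm V=\binom{-\Z^\top}{\I_{n-k}},\qquad\al_{\Y}=-\frac G7\big[\,\bm0,\ \ \bm V\bm F\,\big].
\]
Then $\|\al_{\Y}\|_\sigma\le3\sqrt5\,G/7\le G$, and (1) holds because $\Y\bm V=\bm0$.

We have $\bm V^\top\bm U_{\bT}=s\bT-\Z$ and $(\bm F\bm E_{\bT}^\top)_{a,b}=d^{-1/2}\beta(T_{a,b}-y_{a,b})$. Therefore
\[
\ip{\al_{\Y}}{\X_{\bT}}=-\frac{Gr}{14}\ip{\bm F\bm E_{\bT}^\top}{s\bT-\Z}
=-\frac{Gr}{14qd}\sum_{a,b}\log\big(1+|T_{a,b}-y_{a,b}|\big).
\]
This proves (2). If the last sum is at least $d$, the value is at most $-Gr/(14q)\le-6\eps$. The number of $\bT$ for which the sum is below $d$ is at most
\[
\sum_{\bT\in\mathcal I}\exp\Big(2d-2\sum_{a,b}\log(1+|T_{a,b}-y_{a,b}|)\Big)
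=e^{2d}\prod_{a,b}\sum_{j=1}^q\frac1{(1+|j-y_{a,b}|)^2}
\le\Big(\frac{e^2\pi^2}3\Big)^d\le25^d.
\]
This proves (3).\qed

\subsection{Proof of Corollary \ref{cor}}\label{app:c}
Suppose first that $2\le p\le\infty$. Then Assumption~\ref{as:reg} holds, and $\kappa$ is a constant multiple of $\eps^{-(1-1/p)}$. Theorem~\ref{thm:oa}(b) gives the upper bound, with one call per iteration and one more to recover $\X$ from $\Y$. Theorem~\ref{thm:lower}(b) gives the lower bound.

Now let $1<p<2$ and $\omega(s)=s^p/(p\gamma)$. Theorem~\ref{thm:lower}(a) gives the lower bound. For the upper bound we reduce to the Frobenius case. Let $s_0>0$ solve $\omega'(s_0)=G$, and put $\nu=\omega''(s_0)>0$. Then $\omega''\ge\nu$ on $(0,s_0]$. Let $\tilde\omega=\omega$ on $[0,s_0]$, and
\[
\tilde\omega(s)=\omega(s_0)+G(s-s_0)+\tfrac\nu2(s-s_0)^2\qquad\text{for }s>s_0.
\]

Lower all singular values of $\X$ that exceed $s_0$ to $s_0$. This preserves the constraint $\X=\Y\X$. It increases $g$ by at most $G\sum_i\max\{\sigma_i(\X)-s_0,0\}$, and it decreases both $\sum_i\omega(\sigma_i(\X))$ and $\sum_i\tilde\omega(\sigma_i(\X))$ by at least that amount. Hence $\omega$ and $\tilde\omega$ define the same function $f$.

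The function $\omega_0(s)=\tilde\omega(s)-\nu s^2/2$ has a nondecreasing derivative with values in $[0,G]$. So $\Omega_0(\X)=\sum_i\omega_0(\sigma_i(\X))$ is convex and $G$-Lipschitz. Thus $f$ also arises from the $2G$-Lipschitz objective $g+\Omega_0$ and the Frobenius regularizer $\frac\nu2\|\X\|_F^2$. Theorem~\ref{thm:oa}(b) solves this problem in $O(\eps^{-d/2})$ iterations.

Each iteration needs one call to the oracle for $g$. Given a query $\psi$ meant for $g+\Omega_0$, submit $\psi+\Omega_0$. The returned multiplier satisfies $-\al=\al_1+\al_2$ for some $\al_1\in\partial\psi(\X)$ and $\al_2\in\partial\Omega_0(\X)$. Then $\al+\al_2$ is a valid multiplier for $g+\Omega_0$.\qed

\end{document}
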